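\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{maintheorem}{Main Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Zd}{\mathbb Z^d}
\newcommand{\E}{\mathbb E}
\newcommand{\un}{\mathbf 1}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\db}{\bar{\mathrm d}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The pressure as the modulus of concentration\\ of attractive lattice systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an attractive, shift-invariant, uniformly summable potential on $S^{\Zd}$, with $S$ finite. Let $P(t)$ be its pressure in an additional uniform field $t$, and let $\pi(t)=P(t)+P(-t)-2P(0)$. We prove that, under every Gibbs measure, a local function $F$ with oscillations $\delta_x(F)$ satisfies $\log\E\,\e^{F-\E F}\le\sum_x\pi(\delta_x(F))$. For two-valued spins the function $\pi$ is optimal within a factor $2$. For such potentials, therefore, Gaussian concentration is equivalent to $\pi(t)=O(t^2)$, and uniqueness of the equilibrium state is equivalent to a concentration bound with modulus $o(t)$. We deduce the Gaussian concentration constant of Ising ferromagnets within a factor $2$, and a concentration bound with the sharp exponent $16/15$ for the critical planar Ising model. Attractiveness cannot be dropped: at low enough temperature, the three-dimensional $\Z_2$ gauge theory has a quadratically bounded pressure in all local directions, but no Gaussian concentration bound.
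\end{abstract}

\tableofcontents

\section{Introduction and main result}

The pressure of a lattice system describes the exponential moments of ergodic sums in the limit of infinite volume. A concentration inequality is a much stronger kind of statement. It holds in every finite volume, for nonlinear observables, and it lets each site enter with its own weight. This paper is about recovering the second kind of information from the first.

Let $\Omega=S^{\Zd}$ with $S$ finite. For a local function $F$, let $\delta_x(F)$ be the largest change of $F$ caused by changing the spin at $x$. A probability measure $\mu$ satisfies a Gaussian concentration bound (GCB) if, for some $D<\infty$ and all local $F$,
\begin{equation}\label{gcb}
\log\E_\mu\,\e^{F-\E_\mu F}\le D\sum_x\delta_x(F)^2 .
\end{equation}
This holds under Dobrushin's condition \cite{Kul}; see also \cite{CCKR}. Chazottes, Moles, Redig and Ugalde \cite{CMRU} proved that an equilibrium state satisfying \eqref{gcb} is the only equilibrium state of its potential. They also observed that the converse fails for the critical planar Ising model.

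Their two proofs use only a small part of \eqref{gcb}. The first needs it for Hamming distances, where all sites have the same weight. The second needs it for ergodic sums, where it says that the pressure exceeds its tangent by at most a quadratic term. This suggests running the argument backwards:
\begin{quote}
How much concentration does the regularity of the pressure force? Does a quadratic bound give back GCB? Is there a concentration bound equivalent to uniqueness, and what is it at a critical point?
\end{quote}

We answer these questions for attractive potentials, that is, those whose finite-volume Gibbs measures satisfy the FKG lattice condition. Take $S=\{0,\dots,k\}$; more general ordered spins are allowed in Section \ref{sec:setting}. Let $P(t)$ be the pressure after the Boltzmann weight has been multiplied by $\exp(t\sum_x\omega_x)$, and put
\begin{equation}\label{pi}
\pi(t)=P(t)+P(-t)-2P(0).
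\end{equation}

\begin{maintheorem}
Let $\mu,\mu'$ be Gibbs measures for the same attractive, shift-invariant, uniformly summable potential. For every local function $F$,
\begin{equation}\label{main1}
\log\E_\mu\,\e^{F}+\log\E_{\mu'}\,\e^{-F}\le\sum_x\pi\big(\delta_x(F)\big).
\end{equation}
In particular,
\begin{equation}\label{main2}
\log\E_\mu\,\e^{F-\E_\mu F}\le\sum_x\pi\big(\delta_x(F)\big).
\end{equation}
If a function $\varphi$ can replace $\pi$ in \eqref{main1}, then $\varphi(t)\ge\pi(t/k)$ for all $t\ge0$. If it can replace $\pi$ in \eqref{main2}, then $\varphi(t)\ge\frac12\pi(t/k)$.
\end{maintheorem}

For two-valued spins, $\pi$ is thus exactly the best function in \eqref{main1}. There is no boundary term, and no assumption on the temperature, the range of the interaction or the decay of correlations. We draw the following consequences.
\begin{itemize}
\item For attractive potentials, GCB holds if and only if $\pi(t)=O(t^2)$. The equilibrium state is unique if and only if \eqref{main2} holds with some function that is $o(t)$ at $0$ (Corollary \ref{cor:converse}).
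\item For a summable ferromagnetic Ising pair interaction in a field $h>0$, at any temperature, the best constant in \eqref{gcb} lies between $m(h)/8h$ and $m(h)/4h$, where $m$ is the magnetization. At $h=0$ the susceptibility replaces $m(h)/h$ (Proposition \ref{prop:ising}).
\item For the critical nearest-neighbor Ising model on $\Z^2$, every local $F$ satisfies
\[
\mu\{F-\E_\mu F\ge u\}\le\exp\Big(-c\,u^{16}\Big/\Big(\sum_x\delta_x(F)^{16/15}\Big)^{15}\Big),\qquad u>0
\]
(Proposition \ref{prop:critical}).
\end{itemize}

Without attractiveness, a quadratic bound on the pressure does not imply GCB, even for a finite-range potential. Write $\Lambda_F$ for the set of sites on which $F$ depends.

\begin{theorem}\label{thm:gauge}
At sufficiently low temperature, the $\Z_2$ lattice gauge theory on $\Z^3$ has a unique equilibrium state $\mu$. There is a constant $C$ such that, for all local $F$,
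\begin{equation}\label{hamming}
\log\E_\mu\,\e^{F-\E_\mu F}\le C\,|\Lambda_F|\max_x\delta_x(F)^2,
\qquad
\Var_\mu(F)\le C\sum_x\delta_x(F)^2 .
\end{equation}
However, $\mu$ does not satisfy GCB.
\end{theorem}

Apply the first bound in \eqref{hamming} to the ergodic sums of a local function $g$. It shows that the pressure in the direction $g$ exceeds its tangent by at most $C(\sum_x\delta_x(g))^2$, just as it would under GCB. Chazottes, Collet and Redig \cite[Remark 4.2]{CCR} asked whether that first bound is equivalent to GCB. Our results show that it is for attractive potentials, and that it is not within the class of finite-range equilibrium states.

Let us compare with earlier work. GCB is known in zero field above the critical temperature for the nearest-neighbor Ising model, by finitary codings \cite{CGT}, and for the Dyson model, by log-Sobolev inequalities \cite{Mak}. For monotone models with a unique Gibbs measure, the codings of \cite{BS,HS} give the blowing-up property of \cite{MS}, which is a qualitative form of concentration. That uniqueness for ferromagnets is equivalent to differentiability of the pressure in the field is due to Lebowitz and Martin-L\"of \cite{LM}. The passage from GCB to thermodynamic inequalities is developed in \cite{CR,CCR}. In the opposite direction, Eldan and Shamir \cite{ES} bound the variance of Lipschitz functions on the discrete cube, assuming a covariance bound in all inhomogeneous fields. We know of no earlier result that derives \eqref{gcb} from the pressure, determines the order of its constant near a transition, or gives the sharp modulus at a critical point.

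The proof of the main theorem has two steps. First, the measures tilted by $\pm F$ lie between the measures tilted by two opposite inhomogeneous fields. This combines Holley's comparison \cite{Hol} with Newman's device of dominating a function by a linear one \cite{New}. Second, we take many translates of an inhomogeneous field and sort their values at each site. Sorting can only increase the total free energy, as in Lorentz's rearrangement inequality \cite{Lor}, and the sorted fields are uniform away from the boundary. The resulting bound has the form of a chessboard estimate (compare \cite{FS}), but reflection positivity is not needed.

Theorem \ref{thm:gauge} comes from the geometry of flux loops. A square loop of side $L$ costs an energy of order $L$, and creating it requires changing the spins on a surface that it bounds. We may choose the surface at random, but a typical spin at distance $R<L$ from the loop must still be changed with probability of order $1/R$. In the two transverse dimensions this profile is in weak $\ell^2$ and not in $\ell^2$. Equal weights do not detect the difference, whereas weights $1/R$ do.

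\section{Setting}\label{sec:setting}

We write $\Lambda\Subset\Zd$ for finite subsets and $\Lambda_n=[-n,n]^d\cap\Zd$. A function on $\Omega=S^{\Zd}$ is local if it depends on finitely many spins. For such a function, let
\[
\delta_x(F)=\max\{|F(\omega)-F(\omega')|:\omega_y=\omega'_y\text{ for all }y\ne x\},
\]
and let $\|\delta F\|_q$ be the $\ell^q$ norm of these numbers. Changing one spin at a time gives
\begin{equation}\label{lip}
|F(\omega)-F(\omega')|\le\sum_x\delta_x(F)\,\un_{\{\omega_x\ne\omega'_x\}} .
\end{equation}

\begin{definition}[Modulus of concentration]
A function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ is a modulus of concentration for $\mu$ if, for all local $F$,
\[
\log\E_\mu\,\e^{F-\E_\mu F}\le\sum_x\varphi(\delta_x(F)).
\]
We let $D(\mu)\in[0,\infty]$ be the smallest $D$ for which \eqref{gcb} holds.
\end{definition}

Suppose that $Ct^q$ is a modulus, with $q>1$. Applying Markov's inequality to $\e^{sF}$ and optimizing over $s>0$ gives, with $c=c(C,q)>0$,
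\begin{equation}\label{tail}
\mu\{F-\E_\mu F\ge u\}\le\exp\big(-c\,(u/\|\delta F\|_q)^{q/(q-1)}\big),\qquad u>0 .
\end{equation}

Until the end of Section \ref{sec:proof}, $S$ is a subset of $\{0,1\}^k$ which contains $(0,\dots,0)$ and $(1,\dots,1)$ and is closed under the coordinatewise maximum $\vee$ and minimum $\wedge$. Let $r(s)$ be the number of ones in $s$. Then $r$ is strictly increasing, and
\begin{equation}\label{modular}
r(s\vee s')+r(s\wedge s')=r(s)+r(s').
\end{equation}
The ordered set $\{0,\dots,k\}$ is of this form, with $r(s)=s$. Configurations are ordered site by site. For a finitely supported $a\in\R^{\Zd}$, put
\[
M_a(\omega)=\sum_xa_x\,r(\omega_x).
\]

An \emph{FKG measure} on $S^\Lambda$, $\Lambda\Subset\Zd$, is a strictly positive probability measure $\rho$ such that $\rho(\omega\vee\omega')\rho(\omega\wedge\omega')\ge\rho(\omega)\rho(\omega')$ for all $\omega,\omega'$. The FKG inequality \cite{FKG} states that nondecreasing functions have nonnegative covariance under such a measure. We write $\rho_G$ for the probability measure proportional to $\e^G\rho$. By \eqref{modular}, if $\rho$ is an FKG measure then so is $\rho_{M_a}$, for every $a\in\R^\Lambda$.

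\begin{definition}[Attractive measure]
A probability measure $\mu$ on $\Omega$ is attractive if there are FKG measures $\rho^{(n)}$ on $S^{\Lambda_n}$ such that $\E_{\rho^{(n)}}F\to\E_\mu F$ for all local $F$.
\end{definition}

\section{Attractive potentials and their equilibrium states}

\subsection{Potentials, pressure and relative entropy}

The general facts recalled here are in \cite[Chapters 4 and 15]{Geo}. Let $\Phi$ be a shift-invariant potential which is uniformly summable, meaning that $\sum_{A\ni0}\|\Phi(A,\cdot)\|_\infty<\infty$. For $\Lambda\Subset\Zd$ and $\eta\in\Omega$, let
\[
\mathcal H_\Lambda(\omega|\eta)=\sum_{A\cap\Lambda\ne\emptyset}\Phi(A,\omega_\Lambda\eta_{\Lambda^c}),
\]
and let $\mu_\Lambda^\eta$ be the probability measure on $S^\Lambda$ proportional to $\e^{-\mathcal H_\Lambda(\cdot|\eta)}$. A Gibbs measure is a probability measure on $\Omega$ having the $\mu_\Lambda^\eta$ as its conditional distributions (the DLR equations). The equilibrium states are the shift-invariant Gibbs measures.

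Let $\Phi^t$ be obtained from $\Phi$ by adding the one-site terms $-t\,r(\omega_x)$. Its pressure is
\[
P(t)=\lim_{n\to\infty}\frac1{|\Lambda_n|}\log\sum_{\omega\in S^{\Lambda_n}}\exp\Big(-\mathcal H_{\Lambda_n}(\omega|\eta)+t\sum_{x\in\Lambda_n}r(\omega_x)\Big),
\]
and the convergence is uniform in $\eta$. Hence every Gibbs measure $\mu$ for $\Phi$ satisfies
\begin{equation}\label{pressure}
\lim_{n\to\infty}\frac1{|\Lambda_n|}\log\E_\mu\exp\big(M_{t\un_{\Lambda_n}}\big)=P(t)-P(0).
\end{equation}
The function $\pi$ defined by \eqref{pi} is even and convex, and $0\le\pi(t)\le k|t|$.

Let $\mu$ be an equilibrium state and $\nu$ a shift-invariant probability measure. Let $H_n(\nu|\mu)$ be the relative entropy of their marginals on $\Lambda_n$. The limit $h(\nu|\mu)=\lim_nH_n(\nu|\mu)/|\Lambda_n|$ exists, and it vanishes exactly when $\nu$ is an equilibrium state for $\Phi$. If $\nu_t$ is an equilibrium state for $\Phi^t$, the variational principle gives
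\begin{equation}\label{vp}
0\le h(\nu_t|\mu)=t\,\E_{\nu_t}r(\omega_0)-P(t)+P(0).
\end{equation}

\begin{definition}[Attractive potential]
The potential $\Phi$ is attractive if every $\mu_\Lambda^\eta$ is an FKG measure.
\end{definition}

Denote by $+$ and $-$ the largest and smallest configurations. The next lemma is standard.

\begin{lemma}\label{lem:bc}
Let $\Phi$ be attractive. For all $\Lambda$ and $\eta$, the ratio $\mu_\Lambda^\eta/\mu_\Lambda^+$ is nonincreasing and the ratio $\mu_\Lambda^\eta/\mu_\Lambda^-$ is nondecreasing. As $\Lambda\uparrow\Zd$, the measures $\mu_\Lambda^\pm$ converge to attractive equilibrium states $\mu^\pm$.
\end{lemma}

\begin{proof}
Let $\omega\le\omega'$ in $S^\Lambda$ and $\Lambda\subset\Delta\Subset\Zd$. Let $\zeta$ agree with $+$ on $\Delta$ and with $\eta$ elsewhere. The lattice condition for $\mu_\Delta^\eta$, applied to $\omega'\eta_{\Delta\setminus\Lambda}$ and $\omega\zeta_{\Delta\setminus\Lambda}$, gives
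\[
\mu_\Lambda^\eta(\omega')/\mu_\Lambda^\eta(\omega)\le\mu_\Lambda^\zeta(\omega')/\mu_\Lambda^\zeta(\omega).
\]
Letting $\Delta\uparrow\Zd$ proves the first claim.

By the FKG inequality it follows that $\E_{\mu_\Lambda^\eta}g\le\E_{\mu_\Lambda^+}g$ for nondecreasing $g$ on $S^\Lambda$. The marginal of $\mu_\Delta^+$ on $\Lambda$ is a mixture of measures $\mu_\Lambda^\eta$, so $\E_{\mu_\Lambda^+}g$ decreases as $\Lambda$ grows. Nondecreasing local functions span all local functions, so the limit $\mu^+$ exists. It is a Gibbs measure, it is attractive by definition, and it is shift invariant because it does not depend on how $\Lambda$ grows. The case of $-$ is symmetric.
\end{proof}

\subsection{Examples}

\subsubsection{Ising and Dyson ferromagnets}

Take $S=\{-1,+1\}$, so that $k=1$ and $r(s)=(1+s)/2$. Consider the attractive potential
\[
\Phi(\{x,y\},\omega)=-J(x-y)\,\omega_x\omega_y,\qquad\Phi(\{x\},\omega)=-h\,\omega_x ,
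\]
where $J\ge0$ is even and summable and $h\ge0$. The inverse temperature is absorbed in $J$ and $h$. Let $\widetilde P(s)$ be the pressure when the field is $s$; it is an even function. On $(0,\infty)$ it is differentiable, and its derivative is the magnetization $m(s)$. The function $m$ is nonnegative and concave there, by the GHS inequality \cite{GHS}. Hence $m(s)/s$ is nonincreasing, and we can define
\[
\kappa=\lim_{s\downarrow h}\frac{m(s)}s\in(0,\infty].
\]
For $h>0$ this is $m(h)/h$. For $h=0$ it is the susceptibility, taken to be infinite if there is spontaneous magnetization.

\begin{proposition}\label{prop:ising}
Every equilibrium state $\mu$ of this potential satisfies
\[
\kappa/8\le D(\mu)\le\kappa/4 .
\]
\end{proposition}

\begin{proof}
Extend $m$ to an odd function. Then
\[
\pi(t)=\int_0^{t/2}\big(m(h+s)-m(h-s)\big)\dd s .
\]
If $0<s<h$, then $m(h+s)\le\kappa(h+s)$ and $m(h-s)\ge\kappa(h-s)$. If $s>h$, concavity gives $m(s+h)+m(s-h)\le2m(s)\le2\kappa s$. In both cases the integrand is at most $2\kappa s$. So $\pi(t)\le\kappa t^2/4$, and \eqref{main2} gives the upper bound.

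For $h>0$, apply \eqref{gcb} to $F=-2h\sum_{x\in\Lambda_n}\omega_x$, divide by $|\Lambda_n|$ and use \eqref{pressure}. We get
\[
2h\,m(h)=\widetilde P(-h)-\widetilde P(h)+2h\,m(h)\le16h^2D(\mu).
\]
For $h=0$, the main theorem gives $\pi(t)\le2D(\mu)t^2$, while $\pi(t)/t^2\to\kappa/4$ as $t\downarrow0$.
\end{proof}

In particular, GCB holds at all temperatures when $h>0$. This includes the Dyson model $J(x)=\beta|x|^{-\alpha}$ on $\Z$, for every $\alpha>1$. When $J=0$ the lower bound equals $\tanh(h)/8h$, and it is attained, by the Kearns--Saul inequality \cite{KS}. We do not know whether $D(\mu)=\kappa/8$ in general.

\subsubsection{The critical Ising model}

\begin{proposition}\label{prop:critical}
Let $\mu$ be the Gibbs measure of the critical nearest-neighbor Ising model on $\Zd$ in zero field. Let $q=16/15$ if $d=2$, and $q=4/3$ if $d\ge5$. There is a constant $C$ such that, for all local $F$,
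\[
\log\E_\mu\,\e^{F-\E_\mu F}\le C\sum_x\delta_x(F)^q .
\]
No such bound holds with a larger $q$. The tail bound \eqref{tail} holds with exponent $16$ if $d=2$, and with exponent $4$ if $d\ge5$.
\end{proposition}

\begin{proof}
For $0<s\le1$, the ratio $m(s)/s^{q-1}$ is bounded above and below by positive constants. This is proved in \cite{CGN} for $d=2$ and in \cite{AF} for $d\ge5$. Since $\pi(t)=2\int_0^{t/2}m(s)\dd s$, the same is true of $\pi(t)/t^q$ for $0<t\le1$. For $t\ge1$ we have $\pi(t)\le t\le t^q$. The bound and its optimality now follow from the main theorem.
\end{proof}

\subsubsection{The planar random-cluster model}

Attach two edges of $\Z^2$ to each site, so that $S=\{0,1\}^2$. The free random-cluster measure $\mu$ with edge weight $p\in(0,1)$ and cluster weight $\mathsf q\ge1$ is shift invariant and attractive \cite{Gri}. Theorem \ref{thm:abstract} below therefore applies, with no need for a potential. The function $p_\mu(t)$ appearing there is the change in the pressure when $p/(1-p)$ is multiplied by $\e^t$.

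Take $1<\mathsf q\le4$ and $p=p_c$, so that $p_\mu$ is continuously differentiable. Let $\Delta(\ell)$ be the difference between the wired and free probabilities, in $\Lambda_\ell$, that an edge at the origin is open. By \cite[Theorem 1.11]{DM}, the specific heat near $p_c$ is of order $\sum_{\ell\le\xi}\ell\Delta(\ell)^2$, where the correlation length $\xi$ diverges at $p_c$. So $p_\mu''(t)$ stays bounded as $t\to0$ if the full series converges, and tends to infinity otherwise. By Theorem \ref{thm:abstract},
\[
\mu\text{ satisfies GCB}\quad\Longleftrightarrow\quad\sum_{\ell\ge1}\ell\,\Delta(\ell)^2<\infty .
\]
The exponent of $\Delta$ predicted in \cite{DM} (see also the recent preprint \cite{Mix}) makes this series converge for $\mathsf q<2$. Granting that exponent, which we do not prove, GCB holds at these critical points.

\section{Proof of the main result}\label{sec:proof}

\subsection{An abstract result}

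We first state a version which does not involve a potential.

\begin{theorem}\label{thm:abstract}
Let $\mu$ be a shift-invariant attractive measure. The limit
\[
p_\mu(t)=\lim_{n\to\infty}\frac1{|\Lambda_n|}\log\E_\mu\exp\big(M_{t\un_{\Lambda_n}}\big)
\]
exists for all $t\in\R$. With $\pi_\mu(t)=p_\mu(t)+p_\mu(-t)$, every local $F$ satisfies
\[
\log\E_\mu\,\e^{F-\E_\mu F}\le\log\E_\mu\,\e^F+\log\E_\mu\,\e^{-F}\le\sum_x\pi_\mu(\delta_x(F)).
\]
Moreover, $\mu$ satisfies GCB if and only if $\pi_\mu(t)=O(t^2)$ as $t\to0$.
\end{theorem}

Section \ref{sec:linear} replaces $F$ by a linear function, and Section \ref{sec:sort} bounds the exponential moments of linear functions by the pressure. Both this theorem and the main theorem are then deduced in Section \ref{sec:end}.

\subsection{From local functions to inhomogeneous fields}\label{sec:linear}

\begin{lemma}\label{lem:linear}
Let $\rho^+,\rho^-$ be FKG measures on $S^\Lambda$. Let $\rho,\rho'$ be probability measures whose densities with respect to $\rho^+$ are nonincreasing, and whose densities with respect to $\rho^-$ are nondecreasing. For $F:S^\Lambda\to\R$, put $a_x=\delta_x(F)$. Then
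\[
\E_\rho\,\e^F\;\E_{\rho'}\,\e^{-F}\le\E_{\rho^+}\e^{M_a}\;\E_{\rho^-}\e^{-M_a}.
\]
\end{lemma}

\begin{proof}
Write $M=M_a$. If $\omega\le\omega'$, then \eqref{lip} gives $|F(\omega')-F(\omega)|\le M(\omega')-M(\omega)$. So the two functions $g_\pm=(M\pm F)/2$ are nondecreasing. Fix $s\in[0,1]$ and set
\[
\alpha=\rho_{sF},\qquad\alpha'=\rho'_{-sF},\qquad\alpha^+=\rho^+_{sM},\qquad\alpha^-=\rho^-_{-sM}.
\]
Both $\alpha$ and $\alpha'$ have a nonincreasing density with respect to the FKG measure $\alpha^+$, and a nondecreasing density with respect to the FKG measure $\alpha^-$. By the FKG inequality, for nondecreasing $g$ both $\E_\alpha g$ and $\E_{\alpha'}g$ lie in the interval $[\E_{\alpha^-}g,\E_{\alpha^+}g]$. Since $F=g_+-g_-$ and $M=g_++g_-$, we obtain
\[
\E_\alpha F-\E_{\alpha'}F=(\E_\alpha g_+-\E_{\alpha'}g_+)+(\E_{\alpha'}g_--\E_\alpha g_-)\le\E_{\alpha^+}M-\E_{\alpha^-}M .
\]
The left side is the derivative in $s$ of $\log(\E_\rho\,\e^{sF}\,\E_{\rho'}\,\e^{-sF})$. The right side is the derivative of $\log(\E_{\rho^+}\e^{sM}\,\E_{\rho^-}\e^{-sM})$. Integrate from $0$ to $1$.
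\end{proof}

\subsection{From inhomogeneous fields to the pressure}\label{sec:sort}

\begin{proposition}\label{prop:sort}
Let $\mu$ be a shift-invariant attractive measure. Then $p_\mu(t)$ exists for all $t$, and every finitely supported $a\in\R^{\Zd}$ satisfies
\[
\log\E_\mu\,\e^{M_a}\le\sum_xp_\mu(a_x).
\]
\end{proposition}

\begin{proof}
Let $\psi(a)=\log\E_\mu\,\e^{M_a}$. This function is invariant under translations of $a$, vanishes at $0$, and satisfies $|\psi(a)-\psi(b)|\le k\|a-b\|_1$. It also satisfies
\begin{equation}\label{super}
\psi(a)+\psi(b)\le\psi(a\vee b)+\psi(a\wedge b).
\end{equation}
Indeed, for an FKG measure $\rho$ in place of $\mu$, the derivative $\partial^2\psi/\partial a_x\partial a_y$ is the covariance of $r(\omega_x)$ and $r(\omega_y)$ under $\rho_{M_a}$. It is nonnegative, which gives \eqref{super} for $\rho$. The inequality passes to the limit.

Let $a$ be supported in $\Lambda_m$, and take $n>m$. Consider the $N=|\Lambda_n|$ translates $a^y=(a_{x-y})_{x\in\Zd}$, $y\in\Lambda_n$. For $1\le j\le N$, let $b^j_x$ be the $j$-th largest entry of the list $(a^y_x)_{y\in\Lambda_n}$.

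There is a fixed sequence of operations, each replacing two entries by their maximum and minimum, which sorts every list of $N$ numbers; bubble sort is an example. Performed at all sites at once, it turns the family $(a^y)$ into the family $(b^j)$. By \eqref{super}, no operation decreases the sum of the values of $\psi$. Hence
\begin{equation}\label{sorted}
N\psi(a)=\sum_{y\in\Lambda_n}\psi(a^y)\le\sum_{j=1}^N\psi(b^j).
\end{equation}

We now describe the fields $b^j$. At each site the list has at most $|\Lambda_m|$ nonzero entries, so $b^j$ vanishes identically for all but at most $2|\Lambda_m|$ indices $j$. If $x\in\Lambda_{n-m}$, the list at $x$ consists of the numbers $(a_z)_{z\in\Lambda_m}$, completed with zeros. So $b^j$ equals a constant $t_j$ on $\Lambda_{n-m}$, and the nonzero $t_j$ are the nonzero values of $a$, with their multiplicities. Finally, $b^j$ is bounded by $\|a\|_\infty$ and vanishes outside $\Lambda_{n+m}$. Thus $\|b^j-t_j\un_{\Lambda_n}\|_1=O(n^{d-1})$, and \eqref{sorted} becomes
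\begin{equation}\label{almost}
\psi(a)\le\sum_{z\in\Lambda_m}\frac{\psi(a_z\un_{\Lambda_n})}{|\Lambda_n|}+O(1/n),
\end{equation}
where the implied constant does not depend on $n$.

Taking $a=t\un_{\Lambda_m}$ gives $\psi(t\un_{\Lambda_m})/|\Lambda_m|\le\liminf_n\psi(t\un_{\Lambda_n})/|\Lambda_n|$ for every $m$. So the limit $p_\mu(t)$ exists. Now let $n\to\infty$ in \eqref{almost}.
\end{proof}

\subsection{End of the proofs}\label{sec:end}

\begin{proof}[Proof of Theorem \ref{thm:abstract}]
The first inequality is Jensen's. For the second, apply Lemma \ref{lem:linear} with all four measures equal to $\rho^{(n)}$, and let $n\to\infty$. Then apply Proposition \ref{prop:sort} to $a$ and $-a$.

Since $\pi_\mu(t)\le k|t|$, a quadratic bound on $\pi_\mu$ near $0$ extends to all $t$, and so gives GCB. Conversely, the functions $\pm M_{t\un_{\Lambda_n}}$ have oscillation $k|t|$ at each site of $\Lambda_n$. Adding \eqref{gcb} for these two functions and letting $n\to\infty$ gives $\pi_\mu(t)\le2Dk^2t^2$.
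\end{proof}

\begin{proof}[Proof of the main theorem]
Let $a_x=\delta_x(F)$ and $\Lambda\supset\Lambda_F$. By Lemmas \ref{lem:bc} and \ref{lem:linear}, for all $\eta,\eta'$,
\[
\E_{\mu_\Lambda^\eta}\e^F\;\E_{\mu_\Lambda^{\eta'}}\e^{-F}\le\E_{\mu_\Lambda^+}\e^{M_a}\;\E_{\mu_\Lambda^-}\e^{-M_a}.
\]
Integrate $\eta$ against $\mu$ and $\eta'$ against $\mu'$, and let $\Lambda\uparrow\Zd$. This gives
\[
\E_\mu\,\e^F\;\E_{\mu'}\,\e^{-F}\le\E_{\mu^+}\e^{M_a}\;\E_{\mu^-}\e^{-M_a}.
\]
By \eqref{pressure}, $p_{\mu^+}(t)=p_{\mu^-}(t)=P(t)-P(0)$. So Proposition \ref{prop:sort} yields \eqref{main1}. Taking $\mu'=\mu$ and using Jensen's inequality yields \eqref{main2}.

For optimality, take $F=M_{t\un_{\Lambda_n}}$ with $t\ge0$, and use \eqref{pressure}. If $\varphi$ can replace $\pi$ in \eqref{main1}, we get $\pi(t)\le\varphi(kt)$. If it can replace $\pi$ in \eqref{main2}, adding the bounds for $F$ and $-F$ gives $\pi(t)\le2\varphi(kt)$.
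\end{proof}

\subsection{Uniqueness implies concentration}

\begin{corollary}\label{cor:converse}
Let $\mu$ be an equilibrium state of an attractive, shift-invariant, uniformly summable potential. Then
\[
\frac1{2k^2}\,\sup_{t>0}\frac{\pi(t)}{t^2}\le D(\mu)\le\sup_{t>0}\frac{\pi(t)}{t^2},
\]
so GCB holds if and only if $\pi(t)=O(t^2)$ as $t\to0$. Moreover, the following are equivalent:
\begin{enumerate}
\item[(i)] $\mu$ is the only equilibrium state;
\item[(ii)] $\pi(t)=o(t)$ as $t\downarrow0$;
\item[(iii)] $\mu$ has a modulus of concentration which is $o(t)$ as $t\downarrow0$.
\end{enumerate}
\end{corollary}

\begin{proof}
The bounds on $D(\mu)$ and the equivalence of (ii) and (iii) are contained in the main theorem. The equivalence of (i) and (ii) is classical \cite{LM}, and can be seen as follows.

By \eqref{vp}, $\pi(t)\le t\,(\E_{\nu_t}r(\omega_0)-\E_{\nu_{-t}}r(\omega_0))$. Every limit point of $\nu_{\pm t}$ as $t\to0$ is an equilibrium state for $\Phi$, so (i) implies (ii). Conversely, let $\mu'$ be a Gibbs measure. By \eqref{main1} and Jensen's inequality, $\E_\mu F-\E_{\mu'}F\le s^{-1}\sum_x\pi(s\delta_x(F))$ for all $s>0$. Under (ii) the right side tends to $0$ with $s$, so $\mu'=\mu$.
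\end{proof}

The blowing-up property and the positive relative entropy property, which are the intermediate steps in \cite{CMRU}, now take a quantitative form. Let
\[
\pi^*(\varepsilon)=\sup_{t\ge0}\,(t\varepsilon-\pi(t)).
\]
Under uniqueness, $\pi^*(\varepsilon)>0$ for all $\varepsilon>0$. For $A\subset S^\Lambda$, let $\langle A\rangle_\varepsilon$ be the set of configurations at Hamming distance less than $\varepsilon|\Lambda|$ from $A$. For shift-invariant $\nu,\nu'$, Ornstein's distance is, in its dual form,
\[
\db(\nu,\nu')=\lim_{n\to\infty}\frac1{|\Lambda_n|}\sup\big\{\E_\nu F-\E_{\nu'}F:\ \Lambda_F\subset\Lambda_n,\ \|\delta F\|_\infty\le1\big\}.
\]

\begin{corollary}\label{cor:entropy}
Let $\mu$ be as in Corollary \ref{cor:converse}. For every $\Lambda\Subset\Zd$, nonempty $A\subset S^\Lambda$ and $\varepsilon>0$,
\[
\mu(A)\big(1-\mu(\langle A\rangle_\varepsilon)\big)\le\e^{-|\Lambda|\pi^*(\varepsilon)}.
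\]
For all shift-invariant $\nu,\nu'$,
\begin{equation}\label{transport}
h(\nu|\mu)+h(\nu'|\mu)\ge\pi^*\big(\db(\nu,\nu')\big).
\end{equation}
For two-valued spins, equality holds in \eqref{transport} when $\nu=\nu_t$ and $\nu'=\nu_{-t}$, for any $t\ge0$.
\end{corollary}

\begin{proof}
Let $F$ be $t$ times the Hamming distance to $A$. Then $\E_\mu\,\e^{-F}\ge\mu(A)$ and $\E_\mu\,\e^F\ge\e^{t\varepsilon|\Lambda|}(1-\mu(\langle A\rangle_\varepsilon))$. Apply \eqref{main1}, recalling that $\pi$ is nondecreasing on $[0,\infty)$, and optimize over $t$.

For $F$ as in the definition of $\db$, the variational formula for relative entropy and \eqref{main1} give
\[
t(\E_\nu F-\E_{\nu'}F)\le H_n(\nu|\mu)+H_n(\nu'|\mu)+|\Lambda_n|\pi(t).
\]
This proves \eqref{transport}. Finally, let $k=1$ and $\varepsilon=\E_{\nu_t}r(\omega_0)-\E_{\nu_{-t}}r(\omega_0)$. Then $\varepsilon\le\db(\nu_t,\nu_{-t})$. By \eqref{vp}, the left side of \eqref{transport} equals $t\varepsilon-\pi(t)$, which is at most the right side.
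\end{proof}

For the critical planar Ising model, taking $\nu'=\mu$ gives $h(\nu|\mu)\ge c\,\db(\nu,\mu)^{16}$ for every shift-invariant $\nu$.

\section{A counterexample via gauge theory}

We now prove Theorem \ref{thm:gauge}. We shall use two standard bounds \cite[Corollary 3.2 and Theorem 6.2]{BLM}. If $X$ is a function of finitely many independent variables, with oscillation at most $c_i$ in the $i$-th one, then
\begin{equation}\label{mcd}
\log\E\,\e^{X-\E X}\le\frac18\sum_ic_i^2,\qquad\Var X\le\frac14\sum_ic_i^2 .
\end{equation}

\subsection{The model and its equilibrium state}

Consider the edges, faces and unit cubes of $\Z^3$. Sets of cells are added modulo $2$, and $\partial$ is the boundary operator modulo $2$. A configuration $\omega$ is an arbitrary set of faces. The potential has one term $\beta\un_{\{e\in\partial\omega\}}$ for each edge $e$, which depends on the four faces around $e$. On the dual lattice faces become links and edges become plaquettes, and this is the usual $\Z_2$ gauge theory.

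Attaching to each $x\in\Z^3$ the three faces with lowest corner $x$, we have $S=\{0,1\}^3$. The oscillation at $x$ lies between the maximum and the sum of the oscillations at these three faces. We may therefore treat faces as sites, since this only changes the constants in \eqref{gcb} and \eqref{hamming}.

A \emph{cycle} is a finite set of edges in which every vertex has even degree. For a finite set $K$ of edges, let $B(K)$ be the set of faces contained in the smallest closed box containing $K$. If $K$ is connected, the side lengths of this box add up to at most $|K|$, so $|B(K)|\le|K|^3$. The following lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:fill}
Let $\gamma$ be a cycle.
\begin{enumerate}
\item[(a)] There is a set $\Sigma\subset B(\gamma)$ with $\partial\Sigma=\gamma$.
\item[(b)] For every finite set $\Lambda$ of faces, there is a finite set $\Sigma$ of faces with $\partial\Sigma=\gamma$ and $|\Sigma\cap\Lambda|\le16\sqrt{|\Lambda||\gamma|}$.
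\end{enumerate}
\end{lemma}

For a finite box $V$, let $\rho_V$ be the probability measure on cycles $\gamma\subset V$ proportional to $\e^{-\beta|\gamma|}$. For each cycle choose a finite set $\Sigma_\gamma$ with boundary $\gamma$. Let $U$ be a random set of cubes, containing each cube independently with probability $1/2$. Let $\mu_V$ be the law of $\Sigma_\gamma+\partial U$, where $\gamma$ has law $\rho_V$ and is independent of $U$.

Fix a local function $F$, let $\Lambda=\Lambda_F$, and put
\[
G(\gamma)=\E_U\,F(\Sigma_\gamma+\partial U).
\]
A finite set of faces with empty boundary is the boundary of a finite set of cubes. So $G$ does not depend on the choice of $\Sigma_\gamma$, and for every finite set $\Sigma$ of faces
\begin{equation}\label{G}
|G(\gamma+\partial\Sigma)-G(\gamma)|\le\sum_{f\in\Sigma}\delta_f(F).
\end{equation}

For a cycle $\lambda$, removing $\lambda$ from the cycles that contain it gives the Peierls bound
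\begin{equation}\label{peierls}
\rho_V(\gamma\supset\lambda)\le\e^{-\beta|\lambda|}.
\end{equation}
Let $\gamma,\gamma'$ be independent, with laws $\rho_V,\rho_{V'}$. Call the connected components of $\gamma\cup\gamma'$ \emph{clusters}. If $K$ is a cluster, then $\gamma\cap K$ and $\gamma'\cap K$ are cycles with union $K$, and there are at most $3^{|K|}$ such pairs. By \eqref{peierls}, distinct connected sets $K_1,\dots,K_n$ are all clusters with probability at most $\prod_iw(K_i)$, where $w(K)=(3\e^{-\beta})^{|K|}$. Expanding the product, we get for every function $\phi\ge0$
\begin{equation}\label{product}
\E\prod_{K\text{ cluster}}(1+\phi(K))\le\exp\sum_{K\text{ connected}}w(K)\phi(K).
\end{equation}
For a fixed face $f$, the number of connected sets $K$ with $|K|=n$ and $f\in B(K)$ grows at most exponentially in $n$. We take $\beta$ so large that
\begin{equation}\label{small}
\sum_{K\text{ connected}:\ f\in B(K)}w(K)\,|K|^6\,\e^{|K|}\le1 .
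\end{equation}

Call $K$ \emph{relevant} if $B(K)$ meets $\Lambda$. By \eqref{G} and Lemma \ref{lem:fill}(a), $G(\gamma)$ and $G(\gamma')$ do not change when the irrelevant clusters are deleted. We shall exchange $\gamma$ and $\gamma'$ on some of the clusters, as in the disagreement argument of van den Berg \cite{vdB}. Such an exchange produces two cycles with the same union and the same total size.

Let $V\subset V'$, and consider the event that all relevant clusters lie in $V$. On this event, the exchange on all relevant clusters is a measure-preserving involution which swaps $G(\gamma)$ and $G(\gamma')$. Hence
\[
|\E_{\mu_V}F-\E_{\mu_{V'}}F|\le2\|F\|_\infty\sum_{K\text{ relevant},\ K\not\subset V}w(K).
\]
By \eqref{small}, this tends to $0$ as $V\uparrow\Z^3$. So $\mu_V$ converges to a measure $\mu$. The limit does not depend on how the boxes grow, so it is shift invariant.

Let $Q$ be a finite set of faces. When $\partial Q\subset V$, the substitution $\gamma\mapsto\gamma+\partial Q$ shows that $\mu_V$ satisfies
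\begin{equation}\label{dlr}
\E\,F(\omega+Q)=\E\big[F(\omega)\,\e^{-\beta(|\partial Q|-2|\partial Q\cap\partial\omega|)}\big].
\end{equation}
So $\mu$ satisfies \eqref{dlr} for all finite $Q$ and all local $F$. These identities are the DLR equations, and $\mu$ is an equilibrium state.

\subsection{Concentration with equal weights}

It suffices to prove \eqref{hamming} for $\mu_V$, with constants independent of $V$. Let $t=\|\delta F\|_\infty$.

Given $\gamma$, the oscillation of $F(\Sigma_\gamma+\partial U)$ at a cube is at most the sum of $\delta_f(F)$ over its six faces. Each face lies in two cubes, so the squares of these oscillations add up to at most $12\|\delta F\|_2^2$. By \eqref{mcd},
\begin{equation}\label{gaugepart}
\log\E\big[\e^{F-G(\gamma)}\,\big|\,\gamma\big]\le\tfrac32t^2|\Lambda|,\qquad\Var(F\,|\,\gamma)\le3\|\delta F\|_2^2 .
\end{equation}

It remains to treat $G$. Take $V'=V$. Give each cluster $K$ an independent fair sign $s_K$, and exchange $\gamma$ and $\gamma'$ on the clusters with sign $-1$. The resulting pair $(\gamma_s,\gamma'_s)$ has the same law as $(\gamma,\gamma')$. For fixed $\gamma,\gamma'$, put
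\[
X(s)=G(\gamma_s)-G(\gamma'_s).
\]
Since $X(-s)=-X(s)$, the mean of $X$ over the signs is zero. Changing $s_K$ adds the cycle $(\gamma+\gamma')\cap K$ to both $\gamma_s$ and $\gamma'_s$. By \eqref{G} and Lemma \ref{lem:fill}(a), this changes $X$ by at most $2\sum_{f\in B(K)}\delta_f(F)$. Using \eqref{mcd}, the Cauchy--Schwarz inequality and \eqref{small}, we get
\[
2\Var G=\E X^2\le\sum_Kw(K)\,|K|^3\sum_{f\in B(K)}\delta_f(F)^2\le\|\delta F\|_2^2 .
\]
Together with \eqref{gaugepart}, this proves the variance bound.

For the exponential moment, call a relevant cluster \emph{small} if $t|K|^3\le1$, and \emph{large} otherwise. Let $N$ be the total number of edges in large clusters, and let $\bar X$ be the average of $X$ over their signs. Changing any family of these signs adds one and the same cycle, of size at most $N$, to $\gamma_s$ and $\gamma'_s$. We fill this cycle as a whole, using Lemma \ref{lem:fill}(b), and obtain
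\[
X\le\bar X+32\,t\sqrt{|\Lambda|N}\le\bar X+256\,t^2|\Lambda|+N .
\]
The function $\bar X$ has mean zero and depends only on the signs of the small clusters. Its oscillation at $K$ is at most $2t|K|^3$. By \eqref{mcd},
\[
\E_s\,\e^{\bar X}\le\prod_{K\text{ small}}\e^{t^2|K|^6/2}\le\prod_{K\text{ small}}\big(1+t^2|K|^6\big).
\]
For a large cluster we have $\e^{|K|}\le t^2|K|^6\e^{|K|}$. Therefore
\[
\E_s\,\e^X\le\e^{256t^2|\Lambda|}\prod_{K\text{ relevant cluster}}\big(1+t^2|K|^6\e^{|K|}\big).
\]
Now average over $\gamma,\gamma'$. By Jensen's inequality, \eqref{product} and \eqref{small},
\[
\E\,\e^{G-\E G}\le\E\,\e^X\le\e^{257t^2|\Lambda|}.
\]
Together with \eqref{gaugepart}, this proves the first bound in \eqref{hamming}.

Uniqueness follows as in \cite{CMRU,CR}. Let $\nu$ be an equilibrium state, so that $h(\nu|\mu)=0$. Let $g$ be local and $s>0$, and let $F$ be $s$ times the sum of the translates of $g$ by $\Lambda_n$. Then $\|\delta F\|_\infty\le s\|\delta g\|_1$ and $|\Lambda_F|=O(|\Lambda_n|)$. Divide the inequality
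\[
\E_\nu F-\E_\mu F\le H_n(\nu|\mu)+\log\E_\mu\,\e^{F-\E_\mu F}
\]
by $s|\Lambda_n|$, let $n\to\infty$, and then let $s\to0$. We get $\E_\nu g\le\E_\mu g$ for all $g$, so $\nu=\mu$.

\subsection{Failure of GCB}

We construct two events which are too far apart, in a weighted Hamming distance, for their probabilities to be compatible with GCB.

First we show that $\partial\omega$ is sparse. Let $E$ be a finite set of edges. If a cycle contains $E$, the union of its components meeting $E$ is a cycle of size at least $|E|$. Summing \eqref{peierls} over these unions and letting $V\uparrow\Z^3$, we get for large $\beta$
\begin{equation}\label{sparse}
\mu(E\subset\partial\omega)\le\e^{-\beta|E|/2}\prod_{e\in E}\Big(1+\sum_{K\ni e\text{ connected}}\e^{-\beta|K|/2}\Big)\le\big(2\e^{-\beta/2}\big)^{|E|}.
\end{equation}

Fix $n\ge1$ and put $L=2^n$. Let $I$ be the set of the $nL$ pairs $(z,R)$ with $z\in\{0,\dots,L-1\}$ and $R\in\{1,2,4,\dots,2^{n-1}\}$. Say that $(z,R)$ is \emph{bad} for $\omega$ if some self-avoiding path of length $R$ starting at $(0,0,z)$ has at least $R/4$ edges in $\partial\omega$. Otherwise it is \emph{good}. By \eqref{sparse}, for large $\beta$ each pair is bad with probability at most
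\[
6^R\,2^R\big(2\e^{-\beta/2}\big)^{R/4}\le1/8 .
\]
Let $\mathcal A$ be the local event that at most $nL/4$ pairs are bad. By Markov's inequality, $\mu(\mathcal A)\ge1/2$.

Let $Q$ be the set of faces of the square $[0,L]\times\{0\}\times[0,L]$. Since $|\partial Q|=4L$, \eqref{dlr} gives
\begin{equation}\label{shifted}
\mu(\mathcal A+Q)\ge\tfrac12\e^{-4\beta L}.
\end{equation}
For $(z,R)\in I$, let $W_{z,R}$ be the set of vertical faces $b\times[z,z+1]$, where $b$ is an edge of $\Z^2$ contained in $[-R,R]^2$. Then $|W_{z,R}|\le12R^2$.

\begin{lemma}\label{lem:slice}
If $(z,R)\in I$ is good for both $\omega$ and $\omega'$, then $\eta=\omega+\omega'+Q$ contains at least $R/2$ faces of $W_{z,R}$.
\end{lemma}

\begin{proof}
Let $T$ be the set of horizontal edges at height $z$ which are bottom sides of vertical faces of $\eta$. For a vertex $v$ at height $z$, the edge going up from $v$ belongs to $\partial\eta$ exactly when $v$ has odd degree in $T$.

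We claim that the graph $T\cup\partial\omega\cup\partial\omega'$ contains a self-avoiding path of length $R$ starting at $(0,0,z)$. Suppose not. Then the component $\mathcal C$ of this vertex is finite and does not contain $(L,0,z)$. Let $Y$ be the set of edges going up from the vertices of $\mathcal C$ at height $z$.

A finite graph has an even number of vertices of odd degree. Applied to $T\cap\mathcal C$, this shows that $|Y\cap\partial\eta|$ is even. The edges of $\partial\omega$ in $\mathcal C$ form a cycle, which crosses the plane at height $z+\frac12$ an even number of times. So $|Y\cap\partial\omega|$ is even, and likewise $|Y\cap\partial\omega'|$. But $|Y\cap\partial Q|=1$. This contradicts $\partial\eta=\partial\omega+\partial\omega'+\partial Q$, and proves the claim.

The path has fewer than $R/4$ edges in each of $\partial\omega$ and $\partial\omega'$. So at least $R/2$ of its edges are in $T$, and the faces above them belong to $\eta\cap W_{z,R}$.
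\end{proof}

Define weights and a local function by
\[
a_f=\sum_{(z,R)\in I}\frac1R\,\un_{\{f\in W_{z,R}\}},\qquad F(\omega)=\min_{\omega'\in\mathcal A}\ \sum_{f\in\omega+\omega'}a_f .
\]
Then $\delta_f(F)\le a_f$. The sets $W_{z,R}$ are disjoint for different $z$ and nested in $R$, so
\[
\|\delta F\|_2^2\le12L\sum_{i,j=0}^{n-1}2^{-i-j}\,4^{\min(i,j)}=12L\sum_{i,j=0}^{n-1}2^{-|i-j|}\le36\,nL .
\]
The function $F$ vanishes on $\mathcal A$. If $\omega,\omega'\in\mathcal A$, at least $nL/2$ pairs are good for both. By Lemma \ref{lem:slice}, it follows that $F\ge nL/4$ on $\mathcal A+Q$.

Suppose that \eqref{gcb} holds. Applying it to $sF$ and $-sF$, and using \eqref{shifted}, we get for all $s>0$
\[
\tfrac14\,\e^{snL/4-4\beta L}\le\E_\mu\,\e^{sF}\;\E_\mu\,\e^{-sF}\le\e^{72Ds^2nL}.
\]
Take logarithms, divide by $nL$ and let $n\to\infty$. We obtain $s/4\le72Ds^2$, which is false for small $s$. This completes the proof of Theorem \ref{thm:gauge}. \qed

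\appendix

\section{Appendix: proof of Lemma \ref{lem:fill}}\label{app}

Part (b) is a multiscale lattice form of the Federer--Fleming deformation argument \cite{FF}. We may assume that $\gamma$ is nonempty.

Let $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ be a triple of maps from $\Z$ to $\Z$, acting on $\Z^3$ coordinatewise. For an edge $e=[x,y]$, let $\sigma(e)$ be the possibly empty set of edges of the segment $[\sigma(x),\sigma(y)]$. Extend $\sigma$ additively to finite sets of edges.

Suppose that $\sigma$ and $\tau$ differ only in their $j$-th component. If $e$ is not parallel to the $j$-th axis, let $\Pi(e)$ be the set of faces of the rectangle with corners $\sigma(x),\sigma(y),\tau(y),\tau(x)$. Otherwise, or if this rectangle is degenerate, let $\Pi(e)=\emptyset$. In all cases
\[
\partial\Pi(e)=\sigma(e)+\tau(e)+[\sigma(x),\tau(x)]+[\sigma(y),\tau(y)].
\]
All degrees in $\gamma$ are even, so the last two terms cancel when we sum over $\gamma$:
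\begin{equation}\label{homotopy}
\partial\sum_{e\in\gamma}\Pi(e)=\sigma(\gamma)+\tau(\gamma).
\end{equation}

For (a), start from the identity. Replace its components, one at a time, by the constant maps given by the coordinates of a vertex of $\gamma$. The last triple sends $\gamma$ to $\emptyset$, and all the rectangles lie in $B(\gamma)$. Add the three identities \eqref{homotopy}.

For (b), choose $m$ with $2^m\ge2|\gamma|$, and let $u$ be uniform in $\{0,\dots,2^m-1\}^3$. For $0\le l\le m$, define
\[
\sigma^l_i(v)=u_i+2^l\big\lfloor2^{-l}(v-u_i)\big\rfloor,\qquad v\in\Z,\quad i=1,2,3 .
\]
Thus $\sigma^0$ is the identity. Pass from $\sigma^l$ to $\sigma^{l+1}$ one component at a time. Adding the three identities \eqref{homotopy} gives a finite set $\Sigma_l$ of faces with boundary $\sigma^l(\gamma)+\sigma^{l+1}(\gamma)$. We estimate $\E|\Sigma_l\cap\Lambda|$ in two ways.

First, all the rectangles used have their corners in $u+2^l\Z^3$. The plane of a given face meets this grid with probability $2^{-l}$. So $\E|\Sigma_l\cap\Lambda|\le2^{-l}|\Lambda|$.

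Second, consider an edge along which the $i$-th coordinate goes from $v-1$ to $v$. It contributes only if $v\equiv u_i$ modulo $2^l$, which has probability $2^{-l}$. It then contributes at most two rectangles, each of area at most $2^{l+1}\cdot2^l$. So $\E|\Sigma_l|\le2^{l+2}|\gamma|$.

The geometric mean of the two bounds is $2\sqrt{|\Lambda||\gamma|}$ for every $l$. Summing two geometric series gives
\[
\E\sum_{l<m}|\Sigma_l\cap\Lambda|\le\sum_{l\ge0}\min\big(2^{-l}|\Lambda|,\,2^{l+2}|\gamma|\big)\le8\sqrt{|\Lambda||\gamma|}.
\]
Moreover, $\sigma^m(\gamma)=\emptyset$ with probability at least $1-2^{-m}|\gamma|\ge1/2$. Hence there is a $u$ for which $\sigma^m(\gamma)=\emptyset$ and $\sum_{l<m}|\Sigma_l\cap\Lambda|\le16\sqrt{|\Lambda||\gamma|}$. For this $u$, take $\Sigma=\sum_{l<m}\Sigma_l$. \qed

\begin{thebibliography}{99}
\small

\bibitem{AF} M. Aizenman, R. Fern\'andez. On the critical behavior of the magnetization in high-dimensional Ising models. \emph{J. Stat. Phys.} 44 (1986).

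\bibitem{vdB} J. van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. \emph{Comm. Math. Phys.} 152 (1993).

\bibitem{BS} J. van den Berg, J. E. Steif. On the existence and nonexistence of finitary codings for a class of random fields. \emph{Ann. Probab.} 27 (1999).

\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{CGN} F. Camia, C. Garban, C. M. Newman. The Ising magnetization exponent on $\Z^2$ is $1/15$. \emph{Probab. Theory Related Fields} 160 (2014).

\bibitem{CCKR} J.-R. Chazottes, P. Collet, C. K\"ulske, F. Redig. Concentration inequalities for random fields via coupling. \emph{Probab. Theory Related Fields} 137 (2007).

\bibitem{CCR} J.-R. Chazottes, P. Collet, F. Redig. Gaussian concentration, integral probability metrics, and coupling functionals for infinite lattice systems. arXiv:2603.17861.

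\bibitem{CGT} J.-R. Chazottes, S. Gallo, D. Y. Takahashi. Finitary coding and Gaussian concentration for random fields. arXiv:2602.14618.

\bibitem{CMRU} J.-R. Chazottes, J. Moles, F. Redig, E. Ugalde. Gaussian concentration and uniqueness of equilibrium states in lattice systems. \emph{J. Stat. Phys.} 181 (2020). arXiv:2006.05320.

\bibitem{CR} J.-R. Chazottes, F. Redig. Relative entropy, Gaussian concentration and uniqueness of equilibrium states. arXiv:2112.11326.

\bibitem{DM} H. Duminil-Copin, I. Manolescu. Planar random-cluster model: scaling relations. \emph{Forum Math. Pi} 10 (2022). arXiv:2011.15090.

\bibitem{ES} R. Eldan, O. Shamir. Log concavity and concentration of Lipschitz functions on the Boolean hypercube. arXiv:2007.13108.

\bibitem{FF} H. Federer, W. H. Fleming. Normal and integral currents. \emph{Ann. of Math.} 72 (1960).

\bibitem{FKG} C. M. Fortuin, P. W. Kasteleyn, J. Ginibre. Correlation inequalities on some partially ordered sets. \emph{Comm. Math. Phys.} 22 (1971).

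\bibitem{FS} J. Fr\"ohlich, B. Simon. Pure states for general $P(\phi)_2$ theories: construction, regularity and variational equality. \emph{Ann. of Math.} 105 (1977).

\bibitem{Geo} H.-O. Georgii. \emph{Gibbs Measures and Phase Transitions}. Second edition, De Gruyter, 2011.

\bibitem{GHS} R. B. Griffiths, C. A. Hurst, S. Sherman. Concavity of magnetization of an Ising ferromagnet in a positive external field. \emph{J. Math. Phys.} 11 (1970).

\bibitem{Gri} G. Grimmett. \emph{The Random-Cluster Model}. Springer, 2006.

\bibitem{HS} M. Harel, Y. Spinka. Finitary codings for the random-cluster model and other infinite-range monotone models. \emph{Electron. J. Probab.} 27 (2022).

\bibitem{Hol} R. Holley. Remarks on the FKG inequalities. \emph{Comm. Math. Phys.} 36 (1974).

\bibitem{KS} M. Kearns, L. Saul. Large deviation methods for approximate probabilistic inference. \emph{Proc. 14th Conference on Uncertainty in Artificial Intelligence}, 1998.

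\bibitem{Kul} C. K\"ulske. Concentration inequalities for functions of Gibbs fields with application to diffraction and random Gibbs measures. \emph{Comm. Math. Phys.} 239 (2003).

\bibitem{LM} J. L. Lebowitz, A. Martin-L\"of. On the uniqueness of the equilibrium state for Ising spin systems. \emph{Comm. Math. Phys.} 25 (1972).

\bibitem{Lor} G. G. Lorentz. An inequality for rearrangements. \emph{Amer. Math. Monthly} 60 (1953).

\bibitem{Mak} M. Makhmudov. Concentration inequalities and transfer operators for supercritical Dyson models. arXiv:2508.01703.

\bibitem{MS} K. Marton, P. C. Shields. The positive-divergence and blowing-up properties. \emph{Israel J. Math.} 86 (1994).

\bibitem{New} C. M. Newman. Normal fluctuations and the FKG inequalities. \emph{Comm. Math. Phys.} 74 (1980).

\bibitem{Mix} \emph{Mixing-rate and thermal exponents for planar random-cluster models}. Preprint, arXiv:2612.12312.

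\end{thebibliography}

\end{document}
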